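\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\rad}{\mathrm{rad}}
\allowdisplaybreaks

\title{Regret Expectation and Tail Risk in Stochastic Bandits:\\ A Short Proof of the Optimal Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simchi-Levi, Zheng and Zhu determined how light the regret tail of a bandit policy can be, given its worst-case and instance-dependent expected regret. We give a short, self-contained proof of this trade-off for their policies. The upper bounds come from one deterministic inequality, written at the last pull of each arm. It bounds the regret by a burn-in time, a deterministic term and a sum of variables with exponential tails. The same inequality serves known and unknown horizons, worst-case and instance-dependent bounds, and both tails and expectations. The lower bounds come from one use of Jensen's inequality. All original rates are recovered. The explicit constants are matched or improved, except for one factor in the any-time bound, where we show that the original statement needs a correction.
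\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner chooses one of $K$ arms in each of $T$ rounds and observes a noisy reward. Its regret is the mean reward lost by not always choosing the best arm. Policies are usually ranked by expected regret. However, a policy that explores just enough for a small expectation can be misled by a few unlucky samples, and its regret then has a heavy tail \citep{FG}.

\citet{SZZ}, henceforth SZZ, found the optimal exchange rate between expectation and tail. Their main result is shown in Table~\ref{tab}. It consists of a lower bound (their Theorem~1) and matching upper bounds for two UCB policies (their Theorems~2 and~3 and Propositions~2 and~3). Each of the four cells has its own upper bound proof, in which the regret threshold is shared out among the arms. This paper addresses the following question.
\begin{center}
\emph{Can one elementary argument give all four upper bounds without losing any logarithmic factor?}
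\end{center}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
 & range of $x$ & known $T$ & unknown $T$\\\hline
instance-dependent & $x\ge Cf(T)$ & $f(T)$ & $f(x)$\\\hline
worst-case & $x\ge CT^\alpha$ & $(x/T^{1-\alpha})\wedge f(T)$ & $(x/T^{1-\alpha})\wedge f(x)$\\\hline
\end{tabular}
\caption{The best order of $-\ln\PP(\text{Regret}>x)$ when the expected regret is $O(T^\alpha)$ in the worst case and $O(f(T))$ on each instance. Theorem~\ref{thm:main} is the precise statement.}
\label{tab}
\end{table}

\subsection{Our Contributions}

\begin{enumerate}
\item We derive all the upper bounds from one sample-path lemma (Lemma~\ref{lem:path}) and one probability lemma (Lemma~\ref{lem:scale}). The simplification is to add up the errors first and take probabilities afterwards. Each error has an exponential tail, and the scales of such tails add under arbitrary dependence. The threshold therefore need not be divided among the arms, and the arms need not be classified by their pull counts. A bonus that grows with time requires no peeling and no separate proof.

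\item We derive both lower bounds from one finite-horizon inequality (Lemma~\ref{lem:lower}). The method is standard. It makes the auxiliary estimation lemma of SZZ unnecessary and removes a logarithmic correction from their statement.

\item We recover Theorems~1 and~2 and Propositions~2 and~3 of SZZ in full. We recover their Theorem~3 as stated for two arms. For more arms we prove it with the bonus parameters evaluated at time $x/3$ in place of $x$, which does not affect Table~\ref{tab}. Some change is unavoidable: the original inequalities fail for three arms, even when $f$ is a power (Proposition~\ref{prop:counter}).
\end{enumerate}
The extensions in SZZ to sub-exponential noise and to linear bandits are not treated here.

\subsection{Related Work}

\noindent{\bf Regret Tails.} Early results on deviations of the regret are due to \citet{AMS} and \citet{SA}. \citet{FG} showed that asymptotically optimal policies have heavy tails; see also \citet{PA}. \citet{SZZ22} obtained light tails from a bonus of order $1/n$, using a split-and-conquer analysis that SZZ refine. The policies and the trade-off studied here belong to SZZ.

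\smallskip
\noindent{\bf Quasi-optimism.} The closest later work is \citet{LO26}, which builds on \citet{LO25}. It analyzes the same family of bonuses, for general parameter sequences, in bandits and in reinforcement learning. Two ideas used below appear in those papers. One is that a $1/n$ bonus is optimistic up to an additive error. The other is that the rounds before the $1/\sqrt n$ bonus becomes valid can be written off.

The two bandit theorems in the main text of \citet{LO26} each treat one branch of the bonus, and the $1/n$ branch has a constant coefficient. That case already gives regret $O(\sqrt{KT}\ln(1/\delta))$ for known $T$. The combined, time-varying bonus is covered there by theorems for episodic reinforcement learning, which carry extra factors $\ln T$ and $\ln\ln T$. Our argument handles that bonus directly and has no such factors. This comparison concerns their main text; we have not examined the extended bandit statements in their appendix.

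\smallskip
\noindent{\bf Proof Techniques.} Treating the underestimation of the best arm as a random variable is familiar from the analysis of MOSS (\citealp{AB}; \citealp[Chapter~9]{LS}). The line-crossing bound \eqref{eq:line} is classical \citep{Ville,HRMS}, and SZZ also use it. The factor $e$ in Lemma~\ref{lem:scale} is a weighted form of Mattner's result that $e$ times a geometric mean of $p$-values is a $p$-value \citep[see][]{VW}. The lower bound follows the relative entropy method of \citet{GMS}, and its worst-case part is close to Theorem~17.1 of \citet{LS}. What we add is the sample-path decomposition of Lemma~\ref{lem:path} and its combination with Mattner's bound.

\subsection{Organization and Notation}

Section~\ref{sec:setup} describes the model and the policies. Sections~\ref{sec:lower} and~\ref{sec:upper} state the lower and upper bounds, and Section~\ref{sec:conc} concludes. Complete proofs follow in the appendices. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_+=a\vee0$.

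\section{The Setup}\label{sec:setup}

Let $T\ge K\ge2$. An instance consists of means $\theta\in[0,1]^K$ and noise laws $\cD=(\cD_1,\dots,\cD_K)$. The $n$th pull of arm $k$ returns $\theta_k+\epsilon_{k,n}$. The noises $\epsilon_{k,n}\sim\cD_k$, $n\ge1$, are independent and $\sigma$-sub-Gaussian:
\begin{equation}\label{eq:subg}
\EE\, e^{u\epsilon_{k,n}}\le e^{\sigma^2u^2/2}\qquad(u\in\mathbb R).
\end{equation}
SZZ phrase this assumption as a tail bound on one sample. Their proofs apply it to sums with the same $\sigma$, which is what \eqref{eq:subg} provides. The two forms agree up to an absolute factor in $\sigma$.

Let $a_t$ be the arm pulled in round $t$, and let $n_k$ be the number of pulls of arm $k$ in $T$ rounds. A \emph{fixed-time} policy may depend on $T$, and an \emph{any-time} policy may not.

\subsection{Regret Expectation and Tail Risk}

With gaps $\Delta_k=\max_j\theta_j-\theta_k$, the (pseudo) regret is $R(T)=\sum_k n_k\Delta_k$. We study $\EE R(T)$ and $\PP(R(T)>x)$, either on a fixed instance or with a supremum over $(\theta,\cD)$. We assume that some gap is positive, since otherwise $R(T)=0$, and put
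\[
\Delta_{\min}=\min_{k:\Delta_k>0}\Delta_k,\qquad \frac1{\Delta_0}=\sum_{k:\Delta_k>0}\frac1{\Delta_k}.
\]

\subsection{The Policies}

UCB pulls each arm once and afterwards pulls an arm of largest index. In round $t$, the index of an arm with $n$ earlier pulls is its empirical mean plus
\begin{equation}\label{eq:rad}
\rad_t(n)=\frac{b_t}{n}\wedge\sqrt{\frac{f_t}{n}}.
\end{equation}
Here $b_t>0$ and $f_t\ge0$ are deterministic non-decreasing functions of real $t>0$. Given $\alpha\in[0,1]$, $\eta>0$ and a non-decreasing $f\ge0$, let
\[
b(t)=\eta\,(t/K)^\alpha\sqrt{\ln K}.
\]
The \emph{fixed-time design} of SZZ takes $b_t=b(T)$ and $f_t=f(T)$. Their \emph{any-time design} takes $b_t=b(t)$ and $f_t=f(t)$.

\section{Tail Lower Bound: One Change of Measure}\label{sec:lower}

In this section $K=2$. Consider two instances with $N(0,\sigma^2)$ noise and means
\[
\theta=(\theta_1,\theta_1+\Delta),\qquad \tilde\theta=(\theta_1,\theta_1-\tilde\Delta),\qquad \Delta,\tilde\Delta>0.
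\]
For a given policy, write
\[
\tilde r=\EE_{\tilde\theta}R(T),\qquad \bar r=\sup_{\theta,\cD}\EE R(T),\qquad \kappa=\frac{(\Delta+\tilde\Delta)^2}{2\sigma^2\tilde\Delta}.
\]

\begin{theorem}\label{thm:lower}
Fix a fixed-time policy and thresholds $x=x(T)>0$.

1. (worst-case) If $\limsup_T x/T<1/2$ and $\bar r=o(x)$, then
\[
\liminf_{T\to\infty}\ \frac{T}{x\bar r}\,\ln\sup_{\theta,\cD}\PP(R(T)>x)\ge-\frac2{\sigma^2}.
\]

2. (instance-dependent) Fix $\theta,\tilde\theta$ as above. If $\limsup_T x/T<\Delta$ and the expected regret is $o(T)$ on both instances, then
\[
\liminf_{T\to\infty}\ \frac{\ln\PP_\theta(R(T)>x)}{\tilde r}\ge-\kappa.
\]
\end{theorem}

This implies Theorem~1 of SZZ, whose first part multiplies the same non-positive quantity by a factor in $[0,1]$. Both parts follow from the next inequality.

\begin{lemma}\label{lem:lower}
Let $0<x<\Delta T$ and suppose that $q=1-\dfrac{\Delta\tilde r}{\tilde\Delta(\Delta T-x)}$ is positive. Then
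\[
q\,\ln\frac1{\PP_\theta(R(T)>x)}\le\kappa\tilde r+\ln2 .
\]
\end{lemma}

\section{Tail Upper Bound: One Sample-path Inequality}\label{sec:upper}

We first treat the general bonus \eqref{eq:rad}. The two designs then follow by substitution. Define
\[
V=\frac{\sigma^2}2\Big(\frac T{b_T}+\sum_{t=1}^T\frac1{b_t}\Big),\qquad
\Phi(s)=\sum_{n=1}^T\exp\Big(-\frac{f_{s\vee n}}{2\sigma^2}\Big).
\]

\begin{theorem}\label{thm:upper}
For every instance, every $x>0$, every real $s\ge K$ and every $p\in(0,1)$, UCB with bonus \eqref{eq:rad} satisfies the following bounds.

1. (worst-case)
\begin{equation}\label{eq:W}
\PP(R(T)\ge x)\le e\cdot\exp\Big(-\frac{x-s-2Kb_T}{V}\Big)+\Phi(s).
\end{equation}
If $b_t$ is constant, the prefactor $e$ may be replaced by $e\wedge K$.

2. (instance-dependent)
\begin{equation}\label{eq:I}
\PP(R(T)\ge x)\le(e\wedge K)\exp\Big(-\frac{(x-s)\Delta_0-4f_T/p}{8\sigma^2/(1-p)}\Big)
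+\exp\Big(-\frac{\Delta_{\min}b_s}{\sigma^2}\Big)+\Phi(s).
\end{equation}
\end{theorem}

The proof rests on two lemmas. Label the arms so that arm $1$ is optimal, let $S_k(n)=\sum_{i\le n}\epsilon_{k,i}$, and define
\[
D_t=\sup_{n\ge1}\frac{(-S_1(n)-b_t)_+}{n},\qquad M_k(\lambda)=\sup_{n\ge0}\big(S_k(n)-\lambda n\big).
\]
The variable $D_t$ measures the bad luck of the best arm that the bonus $b_t/n$ fails to cover. It is non-negative and non-increasing in $t$. The variable $M_k(\lambda)\ge0$ measures the good luck of arm $k$. We also use two burn-in times, with $\max\emptyset=0$:
\begin{align*}
\tau&=K\vee\max\{t\le T:\ -S_1(n)>\sqrt{f_tn}\text{ for some }n\le t\},\\
\tau'&=\tau\vee\max\{t\le T:\ D_t>\Delta_{\min}/2\}.
\end{align*}

\begin{lemma}\label{lem:path}
On every sample path, and for every $p\in(0,1)$,
\begin{align}
R(T)&\le\tau+2Kb_T+\sum_{t=1}^TD_t+\sum_{k\ne1}M_k\Big(\frac{Kb_T}T\Big),\label{eq:pathW}\\
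R(T)&\le\tau'+\frac{4f_T}{p\Delta_0}+\sum_{k:\Delta_k>0}4M_k\Big(\frac{(1-p)\Delta_k}4\Big).\label{eq:pathI}
\end{align}
\end{lemma}

Say that a variable $X\ge0$ \emph{has scale} $\mu>0$ if $\PP(X>\mu z)\le e^{-z}$ for all $z>0$. Any larger number is then also a scale of $X$.

\begin{lemma}\label{lem:scale}
(a) $D_t$ has scale $\sigma^2/(2b_t)$, and for $\lambda>0$, $M_k(\lambda)$ has scale $\sigma^2/(2\lambda)$.

(b) Let $X_1,\dots,X_N$ have scales $\mu_1,\dots,\mu_N$ with sum $\mu$. Whatever their joint law,
\[
\EE\sum_iX_i\le\mu,\qquad \PP\Big(\sum_iX_i\ge\mu z\Big)\le(e\wedge N)\,e^{-z}\quad(z\in\mathbb R).
\]
\end{lemma}

\subsection{The Fixed-time Design}

\begin{corollary}\label{cor:fixed}
Let $x>0$ and $y=(x-K)_+$. On every instance, the fixed-time design satisfies
\begin{align*}
\PP(R(T)\ge x)&\le K\exp\Big(-\frac{(y-4Kb(T))_+^2}{32\sigma^2KT}\Big)+K\exp\Big(-\frac{b(T)y}{2\sigma^2T}\Big)+Te^{-f(T)/(2\sigma^2)},\\
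\PP(R(T)\ge x)&\le K\exp\Big(-\frac{(y\Delta_0-8f(T))_+}{16\sigma^2}\Big)+\exp\Big(-\frac{\Delta_{\min}b(T)}{\sigma^2}\Big)+Te^{-f(T)/(2\sigma^2)}.
\end{align*}
\end{corollary}

These bounds are, term by term, at most those in Theorem~2 of SZZ, with the minus sign restored in their first exponent. Their statement also allows $\eta=0$, where it is trivial. The quadratic term is kept only for comparison: the proof uses it only to exclude the range $y\le4Kb(T)$.

\subsection{The Any-time Design}

Put $c_\alpha=(1-\alpha)/(2-\alpha)$ and $J(u)=\int_0^T\exp\big(-f(u\vee v)/(2\sigma^2)\big)\,dv$.

\begin{corollary}\label{cor:any}
Let $x>0$ and $y=(x-K)_+$. On every instance, the any-time design satisfies
\begin{align*}
\PP(R(T)\ge x)&\le K\exp\Big(-\frac{(c_\alpha y-4Kb(T))_+^2}{32\sigma^2KT}\Big)+K\exp\Big(-\frac{c_\alpha b(T)y}{2\sigma^2T}\Big)+J(x/3),\\
\PP(R(T)\ge x)&\le K\exp\Big(-\frac{(y\Delta_0-8f(T))_+}{48\sigma^2}\Big)+\exp\Big(-\frac{\Delta_{\min}b(x/3)}{\sigma^2}\Big)+J(x/3).
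\end{align*}
If $K=2$, then $x/3$ may be replaced by $x$.
\end{corollary}

Theorem~3 of SZZ has the same form, with larger prefactors and with $256$ in place of $48$. However, it has $x$ in place of $x/3$ for every $K$. Its proof uses that the last pull of the arm under consideration occurs no earlier than round $x$. On the event $R(T)\ge x$ this holds for some suboptimal arm, but not necessarily for each one.

\begin{proposition}\label{prop:counter}
For $K=3$, $\alpha=0.9$, $f(t)=t^{0.88}$, $\sigma=\eta=1$ and all large $T$, there are an instance and a threshold that violate both inequalities in Theorem~3 of SZZ.
\end{proposition}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The fraction $1/3$ is chosen to preserve the other constants of SZZ. Theorem~\ref{thm:upper} also allows $s=(1-\varepsilon)x$, at a cost in its first terms.
\item The $1/\sqrt n$ branch can be switched off by taking $f_t=\infty$, so that $\tau=K$ and $\Phi=0$. With $b_t=\sigma\sqrt{t/K}$, \eqref{eq:W} then shows that for each $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
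\[
R(T)\le K+\sigma\sqrt{KT}\,\big(2+\tfrac32\ln(e/\delta)\big).
\]
This is an any-time counterpart of Theorem~1 of \citet{LO26}.
\end{enumerate}

\subsection{The Optimal Trade-off}

From now on $\alpha\in[1/2,1)$ and $f(t)=\omega(\ln t)$. Taking expectations in Lemma~\ref{lem:path} gives Propositions~2 and~3 of SZZ.

\begin{proposition}\label{prop:mean}
Both designs satisfy
\[
\sup_{\theta,\cD}\EE R(T)=O\big(K^{1-\alpha}T^\alpha\sqrt{\ln K}\big),\qquad
\EE R(T)\le\frac{8f(T)+16\sigma^2}{\Delta_0}+O(1).
\]
The first implied constant depends only on $\alpha,\eta,\sigma,f$. The second may also depend on the instance, but not on $T$.
\end{proposition}

As in SZZ, we take $f(t)=O(t^\alpha)$, since a larger instance-dependent budget imposes no further constraint. Call a policy \emph{feasible} if its expected regret is $O(T^\alpha)$ in the worst case and $O(f(T))$ on each instance.

\begin{theorem}[the trade-off of SZZ]\label{thm:main}
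Let $\Gamma$ be an entry of Table~\ref{tab}. Let $x\le T$ lie in the corresponding range, with $C$ a large enough constant, and let $T\to\infty$. For the column ``unknown $T$'', assume $f(2t)=O(f(t))$.

1. For each $K$, the corresponding design is feasible and has tail probability at most $e^{-\Omega(\Gamma)}$.

2. For $K=2$, every feasible policy of the corresponding type has tail probability at least $e^{-O(\Gamma)}$ for $x\le cT$. In the worst-case row, $c$ is any constant in $(0,1/2)$. In the instance-dependent row, the instance is any Gaussian one with $0<\theta_1<\theta_2$, and $0<c<\theta_2-\theta_1$.
\end{theorem}

The condition $f(2t)=O(f(t))$ holds for powers and polylogarithms. It serves only to write $f(\Theta(x))$ as $\Theta(f(x))$. Without it, the proof gives part~1 with $f(x/2)$ and part~2 with $f(O(x))$ in place of $f(x)$.

\section{Conclusion}\label{sec:conc}

The rates in Table~\ref{tab} can be read from Lemma~\ref{lem:path}. The rate $x/T^{1-\alpha}$ is the tail of a sum of exponential variables whose scales total $O(T^{1-\alpha})$. The rates $f(T)$ and $f(x)$ are tails of the burn-in time, and this is the only term whose rate depends on knowing the horizon. It would be interesting to know whether adding scales in the same way removes logarithmic factors in linear bandits or reinforcement learning.

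\begin{thebibliography}{99}\small
\bibitem[Audibert and Bubeck(2009)]{AB} Audibert J-Y, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. \emph{Conference on Learning Theory}.
\bibitem[Audibert et~al.(2009)]{AMS} Audibert J-Y, Munos R, Szepesv\'ari C (2009) Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science} 410(19).
\bibitem[Fan and Glynn(2021)]{FG} Fan L, Glynn PW (2021) The fragility of optimized bandit algorithms. arXiv:2109.13595.
\bibitem[Garivier et~al.(2019)]{GMS} Garivier A, M\'enard P, Stoltz G (2019) Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research} 44(2).
\bibitem[Howard et~al.(2020)]{HRMS} Howard SR, Ramdas A, McAuliffe J, Sekhon J (2020) Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probability Surveys} 17.
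\bibitem[Lattimore and Szepesv\'ari(2020)]{LS} Lattimore T, Szepesv\'ari C (2020) \emph{Bandit Algorithms}. Cambridge University Press.
\bibitem[Lee and Oh(2025)]{LO25} Lee H, Oh M (2025) Minimax optimal reinforcement learning with quasi-optimism. \emph{International Conference on Learning Representations}.
\bibitem[Lee and Oh(2026)]{LO26} Lee H, Oh M (2026) Unified framework of distributional regret in multi-armed bandits and reinforcement learning. arXiv:2605.05102.
\bibitem[Panda and Agrawal(2026)]{PA} Panda S, Agrawal S (2026) Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.
\bibitem[Salomon and Audibert(2011)]{SA} Salomon A, Audibert J-Y (2011) Deviations of stochastic bandit regret. \emph{Algorithmic Learning Theory}.
\bibitem[Simchi-Levi et~al.(2022)]{SZZ22} Simchi-Levi D, Zheng Z, Zhu F (2022) A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.
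\bibitem[Simchi-Levi et~al.(2023)]{SZZ} Simchi-Levi D, Zheng Z, Zhu F (2023) Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341. Statement numbers refer to the revised version with general $f$.
\bibitem[Ville(1939)]{Ville} Ville J (1939) \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.
\bibitem[Vovk and Wang(2020)]{VW} Vovk V, Wang R (2020) Combining $p$-values via averaging. \emph{Biometrika} 107(4).
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $P$ and $Q$ be the laws of the history under $\theta$ and $\tilde\theta$. They are equivalent. Each pull of arm $2$ adds to $\Lambda=\ln(dQ/dP)$ a term with conditional $Q$-mean $(\Delta+\tilde\Delta)^2/(2\sigma^2)$, and pulls of arm $1$ add nothing. Since $\EE_Qn_2=\tilde r/\tilde\Delta$, we have $\EE_Q\Lambda=\kappa\tilde r$.

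Let $A=\{n_2<T-x/\Delta\}$, which under $\theta$ is the event $R(T)>x$. Markov's inequality gives $Q(A)\ge q>0$, so $P(A)>0$. With $g=\mathbf 1_A\ln(1/P(A))$, Jensen's inequality gives
\[
2\ge\EE_Pe^{g}=\EE_Qe^{g-\Lambda}\ge\exp\Big(q\ln\frac1{P(A)}-\kappa\tilde r\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $q\to1$ and $\PP_\theta(R(T)>x)\to0$, the term $\ln 2$ in Lemma~\ref{lem:lower} is negligible against the left side. Hence
\begin{equation}\label{eq:asym}
-\ln\PP_\theta(R(T)>x)\le(1+o(1))\,\kappa\tilde r.
\end{equation}

1. Choose $\rho>1$ with $\rho\limsup x/T<1/2$, and take $\theta_1=1/2$ and $\Delta=\tilde\Delta=\rho x/T$. Then
\begin{equation}\label{eq:pair}
q\ge1-\frac{\bar r}{(\rho-1)x},\qquad \PP_\theta(R(T)>x)\le\frac{\bar r}x,\qquad \kappa\tilde r\le\frac{2\rho x\bar r}{\sigma^2T}.
\end{equation}
Apply \eqref{eq:asym} and let $\rho\downarrow1$.

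2. Raising $x$ lowers the probability, so we may take $x=cT$ with $0<c<\Delta$. Then $q\to1$ because $\tilde r=o(T)$, and $\PP_\theta(R(T)>cT)\to0$ by Markov's inequality. Apply \eqref{eq:asym}.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{The General Bound}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $s$ be $\tau$ or $\tau'$. Let $t_k$ be the last round in which arm $k$ is pulled, let $m_k=n_k-1$, and let $L=\{k:\Delta_k>0,\ t_k>s\}$. The first $s$ rounds contain the first pull of each arm in $L$ and every pull of the other suboptimal arms. Gaps are at most $1$, so
\begin{equation}\label{eq:count}
R(T)\le s+\sum_{k\in L}m_k\Delta_k.
\end{equation}
In a round $t>\tau$, if arm $1$ has $n$ earlier pulls, its index is
\[
\theta_1+\min\Big\{\frac{S_1(n)+b_t}n,\ \frac{S_1(n)+\sqrt{f_tn}}n\Big\}\ge\theta_1+\min\{-D_t,0\}=\theta_1-D_t.
\]
Thus each $k\in L$ has index at least $\theta_1-D_{t_k}$ in round $t_k$. Multiply this inequality by $m_k$ and use $S_k(m_k)\le\lambda m_k+M_k(\lambda)$. For every $\lambda>0$ we obtain
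\begin{equation}\label{eq:key}
m_k\Delta_k\le m_kD_{t_k}+\lambda m_k+M_k(\lambda)+\big(b_T\wedge\sqrt{f_Tm_k}\big).
\end{equation}

For \eqref{eq:pathW}, take $s=\tau$ and $\lambda=Kb_T/T$, and sum \eqref{eq:key} over $L$. Since $D_t$ is non-negative and non-increasing, $m_kD_{t_k}\le\sum_{t:a_t=k}D_t$. The terms $\lambda m_k$ total at most $Kb_T$, and so do the bonus terms.

For \eqref{eq:pathI}, take $s=\tau'$ and $\lambda=(1-p)\Delta_k/4$. Now $D_{t_k}\le\Delta_k/2$, and the AM--GM inequality gives $\sqrt{f_Tm_k}\le pm_k\Delta_k/4+f_T/(p\Delta_k)$. So \eqref{eq:key} yields $m_k\Delta_k/4\le M_k(\lambda)+f_T/(p\Delta_k)$. Insert this in \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
(a) Ville's inequality states that a non-negative supermartingale with $Z_0=1$ satisfies $\PP(\sup_nZ_n\ge u)\le1/u$ for $u>0$. Let $S=\pm S_k$ and $B,\lambda>0$. By \eqref{eq:subg}, $Z_n=\exp(2\lambda(S(n)-\lambda n)/\sigma^2)$ is such a supermartingale. Therefore
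\begin{equation}\label{eq:line}
\PP\big(S(n)>B+\lambda n\text{ for some }n\big)\le e^{-2B\lambda/\sigma^2}.
\end{equation}
Fixing $B=b_t$ and varying $\lambda$ gives the claim for $D_t$. Fixing $\lambda$ and varying $B$ gives the claim for $M_k(\lambda)$.

(b) Integrating the tail gives $\EE(X_i-u\mu_i)_+\le\mu_ie^{-u}$ for $u\ge0$. The case $u=0$ bounds the mean. By continuity of the bound in $z$, it remains to treat the event $\sum_iX_i>\mu z$ with $z>0$. On this event some $X_i$ exceeds $\mu_iz$, which gives $Ne^{-z}$. If $z\ge1$, the event also forces $\sum_i(X_i-(z-1)\mu_i)_+>\mu$. This sum has mean at most $\mu e^{1-z}$, so Markov's inequality gives $e^{1-z}$. For $z<1$ that bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\tau>s\ge K$, then $-S_1(n)>\sqrt{f_{s\vee n}\,n}$ for some $n\le T$. If $\tau'>s\ge\tau$, then $D_s>\Delta_{\min}/2$. The Chernoff bound $\PP(-S_1(n)>\sqrt{gn})\le e^{-g/(2\sigma^2)}$ and Lemma~\ref{lem:scale}(a) therefore give
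\begin{equation}\label{eq:burn}
\PP(\tau>s)\le\Phi(s),\qquad\PP(\tau'>s)\le\Phi(s)+e^{-\Delta_{\min}b_s/\sigma^2}.
\end{equation}
By Lemma~\ref{lem:scale}(a), the scales in the two sums of \eqref{eq:pathW} total at most $V$. Those in the sum of \eqref{eq:pathI} total $8\sigma^2/((1-p)\Delta_0)$, and that sum has fewer than $K$ terms. Lemma~\ref{lem:scale}(b) and \eqref{eq:burn} now give \eqref{eq:W} and \eqref{eq:I}. If $b_t$ is constant, count $\sum_tD_t=TD_1$ as one variable, so that the sums in \eqref{eq:pathW} have $K$ terms in all.
\end{proof}

\subsection{The Two Designs and the Trade-off}

For the fixed-time design, $V=\sigma^2T/b(T)$. For the any-time design with $\alpha<1$, the bound $\sum_{t\le T}t^{-\alpha}\le T^{1-\alpha}/(1-\alpha)$ gives $V\le\sigma^2T/(2c_\alpha b(T))$. In both corollaries we may assume that the positive part in the first term is nonzero, since otherwise that term equals $K$.

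\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Take $s=K$ and $p=1/2$ in Theorem~\ref{thm:upper}. For the first bound, $y>4Kb(T)$ implies $y-2Kb(T)\ge y/2$. The second bound is immediate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Take $s=K+y/3\ge x/3$ and $p=3/4$. Then $x-s=2y/3$, and monotonicity gives $\Phi(s)\le J(x/3)$ and $b_s\ge b(x/3)$. So \eqref{eq:I} gives the second bound.

For the first bound, let $w=c_\alpha b(T)y/(2\sigma^2T)$. We may assume $w\ge\ln2$, since otherwise $Ke^{-w}>1$. From $c_\alpha y>4Kb(T)$ and $c_\alpha\le1/2$ we get $x-s-2Kb(T)\ge5y/12$. The first term of \eqref{eq:W} is thus at most $e^{1-5w/3}\le e\,2^{-2/3}e^{-w}\le Ke^{-w}$.

If $K=2$, then either $L$ is empty and $R(T)$ is at most the burn-in time, or $R(T)=1+m_2\Delta_2$ with $2\in L$. So each bound of the form $\tau+Y$ in Lemma~\ref{lem:path} improves to $\tau\vee(1+Y)$, and likewise for $\tau'$. The event $1+Y\ge x$ is bounded as above. For $x>K$, the argument for \eqref{eq:burn} bounds $\PP(\tau\ge x)$ and $\PP(\tau'\ge x)$ by the right sides of \eqref{eq:burn} at $s=x$.
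\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
In both designs $f_t\ge f(t)$ and $b_t\ge b(t)$ for $t\le T$. Let $C_f=2\sum_{t\ge1}te^{-f(t)/(2\sigma^2)}$, which is finite because $f=\omega(\ln t)$. Summing \eqref{eq:burn} over integers $K\le s<T$ gives
\[
\EE\tau\le K+C_f,\qquad \EE\tau'\le K+C_f+\sum_{s\ge1}e^{-\Delta_{\min}b(s)/\sigma^2}<\infty.
\]
Take expectations in Lemma~\ref{lem:path} with $p=1/2$. Inequality \eqref{eq:pathI} gives the second claim. Inequality \eqref{eq:pathW} gives $\EE R(T)\le K+C_f+2Kb(T)+V$, where $V=O(K^\alpha T^{1-\alpha})$. Since $T\ge K$ and $\alpha\ge1/2$, both $K$ and $K^\alpha T^{1-\alpha}$ are at most $K^{1-\alpha}T^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1. Feasibility is Proposition~\ref{prop:mean}. Use Theorem~\ref{thm:upper} with $s=x/2$ and $p=1/2$. Here $f_s$ equals $f(T)$ or $f(x/2)=\Omega(f(x))$, according to the design. We have $b_s=\Omega(f_s)$ and
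\[
\Phi(s)\le e^{-f_s/(4\sigma^2)}\sum_{n\ge1}e^{-f(n)/(4\sigma^2)}=e^{-\Omega(f_s)}.
\]
For large $C$, the first term of \eqref{eq:W} is $e^{-\Omega(x/T^{1-\alpha})}$ when $x\ge CT^\alpha$. The first term of \eqref{eq:I} is $e^{-\Omega(f(T))}$ when $x\ge Cf(T)$.

2. The instance-dependent entry for known $T$ is part~2 of Theorem~\ref{thm:lower} with $\tilde\theta=(\theta_1,0)$. For an any-time policy, let $T'=T\wedge\lceil2x/\Delta\rceil$ and $c'=c\vee(\Delta/2)<\Delta$. Then $T'\to\infty$ and $x\le c'T'$. The same result at horizon $T'$ gives
\[
\PP_\theta(R(T)>x)\ge\PP_\theta(R(T')>c'T')\ge e^{-O(f(T'))}\ge e^{-O(f(x))}.
\]
In the worst-case row, the instance $\theta=(1/2,1)$ gives these same bounds. In addition, use \eqref{eq:pair} with $\rho=1/(2c)$. For large $C$ we have $q\ge1/2$ and $x/T^{1-\alpha}\ge1$, so Lemma~\ref{lem:lower} gives the lower bound $e^{-O(x/T^{1-\alpha})}$. The larger of the two lower bounds is $e^{-O(\Gamma)}$.
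\end{proof}

\subsection{The Counterexample}

No other result in this paper depends on this subsection.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Put
\[
F=f(T)=T^{0.88},\qquad x=T^{0.91},\qquad \delta=\frac F{40x},\qquad s=\Big\lceil x-\frac F{20}\Big\rceil.
\]
Let $\theta=(1,\delta,0)$. Arm $1$ has $N(0,1)$ noise, and arms $2$ and $3$ have none.

In the two bounds of SZZ, the terms other than $KJ(x)$ decay with exponents of order $x^2/T$, $x/T^{0.1}$, $x$ and $x^{0.9}$. All of these dominate $f(x)=T^{0.8008}$. Both bounds are therefore at most $4Te^{-f(x)/2}$ for large $T$.

Let $E$ be the event that
\[
S_1(1)<-1-\sqrt{f(s)}\quad\text{and}\quad S_1(n)-S_1(1)\le1+\frac{n-1}2\ \text{ for all }n\ge1.
\]
The two conditions are independent. The first has probability $\exp(-f(s)/2-O(\sqrt{f(s)}))$, and the second has probability at least $1-e^{-1}$ by \eqref{eq:line}. By concavity $f(x)-f(s)\ge f'(x)(x-s)=\Omega(T^{0.77})$, while $\sqrt{f(s)}\le T^{0.41}$. Hence
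\[
\PP(E)\ge\exp\big(-f(x)/2+\Omega(T^{0.77})\big)>4Te^{-f(x)/2}.
\]
It remains to show that $R(T)\ge x$ on $E$.

After its first pull, arm $1$ has a negative index through round $s$, while the other indices are positive. So
\[
R(s)\ge(1-\delta)(s-1)\ge x-\tfrac{3}{40}F-1.
\]
In these rounds arm $3$ can be preferred to arm $2$ only if its bonus is at least $\delta$. It is thus pulled at most $1+f(x)/\delta^2=o(F)$ times by round $s$.

Suppose that $n_3\le F/10$. In every round $t\ge T/2$, the index of arm $3$ is then at least $(10\,b(T/2)/F)\wedge\sqrt5>2$. On $E$ all empirical means are at most $3/2$, so an arm with at least $T/10$ pulls has index below $2$. These rounds can therefore contain at most $2(T/10+1)+F/10<T/2$ pulls, a contradiction.

Arm $3$ is thus pulled at least $F/10-o(F)$ times after round $s$, and $R(T)\ge x+F/40-o(F)>x$.
\end{proof}

\end{document}
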